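\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\rS}{\mathrm{S}}
\newcommand{\rK}{\mathrm{K}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Arbitrarily Fast Persuasion at Finite Cost\\ in Stackelberg Graphon Games of Rumor Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how quickly a principal with a finite budget can change public opinion in the Stackelberg rumor graphon game of Liu and Dayan{\i}kl{\i}. We assume that the two news items are forgotten at equal rates, uninterested agents do not return, the other three states are initially present everywhere, and controls and policies are uncapped. If the preferred news is the more persuasive one and the graphon is bounded away from zero, there is no speed limit. In every equilibrium, an arbitrarily brief reward of quadratic cost $b$ leaves a mass $e^{-(\kappa+o(1))b}$ of agents uninformed or spreading the rumor, where $\kappa$ is an explicit spectral constant. As the weight $c$ of the regulation cost tends to zero, the principal's optimal regret is then $(1+o(1))\kappa^{-1}c\log(1/c)$. Advertising alone and time-independent policies cannot beat the order $\sqrt c$, and no policy can when the preferred news is nowhere more persuasive. For persuasive news on the power-law graphon $(xy)^\nu$, $\nu>0$, the optimal order is $c^{(\nu+1)/(2\nu+1)}$, and reaching it takes both rewards and advertising.
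\end{abstract}

\section{Introduction}
A regulator who faces a rumor wants to replace it by her preferred news as early as possible, and haste is usually expensive. If a control enters the dynamics linearly and is charged quadratically, a fixed change of the state within time $\tau$ costs at least a multiple of $1/\tau$; see \cite{seidman} for linear systems. One would expect the same tradeoff in the regulation of opinions.

Mean field games \cite{ll,cd} and their extensions to graphons \cite{po,ch,acdl-graphon} describe large populations whose members respond to regulation strategically. Building on their rumor game \cite{ld25}, Liu and Dayan{\i}kl{\i} \cite{ld26} introduced a principal with two quadratically charged instruments. She can \emph{reward} the communication of agents who spread her preferred news, and she can \emph{advertise}, which directly raises the rate at which that news is adopted. They characterize the agents' equilibrium, prove that it exists on short horizons, and optimize numerically over time-independent policies. Some of their experiments show sudden shifts of opinion near time zero. This suggests our question: \emph{how abruptly can a finite budget move the population, and with which instrument?}

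The closest analytical work that we know has a different focus. Kandhway and Kuri \cite{kk1,kk2} optimize direct recruitment together with word-of-mouth incentives, and Zino, Como and Fagnani \cite{zcf} bound the tradeoff between spreading time and control cost on graphs. Their agents are not forward-looking. Duffie, Malamud and Manso \cite{dmm} study search subsidies in stationary equilibria where, as here, the meeting rate is a product of two chosen efforts. Stackelberg mean field games of epidemics have been treated through optimality systems and numerical methods \cite{acdl-stack,dl,ld-budget}. We know of no earlier asymptotic formula for the principal's value in the model of \cite{ld26}.

The answer rests on the following mechanism. A large reward $\phi$ makes the paid agents communicate at a level close to $\phi$. The unpaid agents wish to be converted, and we show that in equilibrium their level also locks onto $\phi$. Conversions therefore occur at a rate of order $\phi^2$, the same order as the principal's spending. Controls that enter quadratically are known to produce impulses \cite{br}. Here the second factor of $\phi$ is supplied by the agents' anticipation.

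We make three contributions, all under Assumption~\ref{ass} below (equal forgetting rates, no return from the uninterested state, positive initial densities, no caps). First, for persuasive news on a graphon bounded away from zero, we find the exact exponent $\kappa$ at which a brief reward converts the population. Second, we study the cheap control limit \cite{ks}, where the weight $c$ of the regulation cost vanishes. In the same setting the optimal regret is asymptotic to $\kappa^{-1}c\log(1/c)$. It is at least of order $\sqrt c$ without rewards, without time dependence, or when the news is nowhere more persuasive than the rumor. Third, we find the order of the regret on power-law graphons, where persuasive news requires both instruments. Our estimates hold for every equilibrium, and the horizon is fixed but arbitrary.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} contains the first two contributions and Section~\ref{sec:power} the third. Section~\ref{sec:example} evaluates $\kappa$ in examples, and Section~\ref{sec:conclusion} concludes. The appendix checks that every policy induces an equilibrium.

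\section{Single-Principal Model}\label{sec:model}
\subsection{Minor Agents' Model}
\textbf{States and transitions.} Agents $x\in[0,1]$ interact through a symmetric Borel graphon $w:[0,1]^2\to[0,1]$. We write
\[
(Wq)(x)=\int_0^1w(x,y)q(y)\,dy,\qquad d=W1,\qquad \av q=\int_0^1q(x)\,dx .
\]
An agent is uninformed ($\rS$), spreads the preferred news ($\rK$), spreads the rumor ($\rI$), or is uninterested ($\rR$). Let $p_j^x(t)$ be her probability of being in state $j$ and $\alpha_j^x(t)$ her communication level there. We usually omit $x$ and $t$. The aggregates are
\begin{equation}\label{agg}
Z_\rK=W(\alpha_\rK p_\rK),\qquad Z_\rI=W(\alpha_\rI p_\rI),\qquad Z=Z_\rK+Z_\rI .
\end{equation}
The principal announces a reward $\phi(t)$ and an advertising level $\psi(t)$ for $t\in[0,T]$. An agent using level $\alpha$ jumps at the rates
\[
\rS\to\rK:\ \beta_\rS\alpha Z_\rK+\psi,\qquad
\rS\to\rI:\ \beta_\rS\alpha Z_\rI,\qquad
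\rI\to\rK:\ \beta_\rI\alpha Z_\rK+\psi,\qquad
\rK\to\rI:\ \beta_\rK\alpha Z_\rI .
\]
She also moves from $\rK$ and $\rI$ to $\rR$ at rates $\mu_\rK$ and $\mu_\rI$, and from $\rR$ to $\rS$ at rate $\eta$. Her running cost is $\frac12(1-\alpha)^2-\phi\alpha\mathbf 1_\rK$, with no terminal cost.

\begin{assumption}\label{ass}
The following hold throughout the paper.
\begin{itemize}
\item[(i)] $\eta=0$ and $\mu_\rK=\mu_\rI=:\mu\ge0$. The rates $\beta_\rS,\beta_\rK,\beta_\rI,\mu$ are bounded Borel functions of $x$, and the first three are bounded away from zero.
\item[(ii)] $p_\rR(0)=0$, and $p_\rS(0),p_\rK(0),p_\rI(0)$ are Borel and bounded away from zero.
\item[(iii)] For some $w_0>0$ and $\nu\ge0$ we have $w_0\,g(x)g(y)\le w(x,y)\le g(x)g(y)$, where $g(x)=x^\nu$. The case $\nu=0$, $g\equiv1$ covers every graphon bounded away from zero.
\item[(iv)] Communication levels range over $[0,\infty)$. A policy is any continuous map $(\phi,\psi):[0,T]\to[0,\infty)^2$.
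\end{itemize}
\end{assumption}

We call the preferred news \emph{persuasive} if $\inf_x(\beta_\rI-\beta_\rK)>0$. The calibrated age-group example of \cite{ld26} has persuasive news and satisfies (i)--(iii) with $\nu=0$.

\textbf{Game setup.} Let $V_j$ be minus the agent's optimal cost-to-go from state $j$. Then $V_\rR=0$. Put
\[
f=1+\phi,\qquad \Delta=V_\rK-V_\rI,\qquad \Gamma=V_\rK-V_\rS .
\]
The function $\alpha\xi-\frac12(1-\alpha)^2$ is maximized over $\alpha\ge0$ at $\alpha=(1+\xi)_+$, where it equals $\frac12(\alpha^2-1)$. The optimal controls are therefore
\begin{equation}\label{ctrl}
\alpha_\rK=(f-\beta_\rK Z_\rI\Delta)_+,\qquad
\alpha_\rI=(1+\beta_\rI Z_\rK\Delta)_+,\qquad
\alpha_\rS=\big(1+\beta_\rS(Z\Gamma-Z_\rI\Delta)\big)_+ .
\end{equation}
Write $h_\rS=\beta_\rS\alpha_\rS Z$ and $h_\rI=\beta_\rI\alpha_\rI Z_\rK$ for the rates of leaving $\rS$ and $\rI$ through meetings. With $V_j(T)=0$, the forward-backward system reads
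\begin{equation}\label{fb}
\begin{aligned}
\dot p_\rS&=-(h_\rS+\psi)p_\rS, &
-\dot V_\rS&=\tfrac12(\alpha_\rS^2-1)+\psi\Gamma,\\
\dot p_\rK&=(\beta_\rS\alpha_\rS Z_\rK+\psi)p_\rS+(h_\rI+\psi)p_\rI-(\beta_\rK\alpha_\rK Z_\rI+\mu)p_\rK,\quad &
-\dot V_\rK&=\tfrac12(\alpha_\rK^2-1)-\mu V_\rK,\\
\dot p_\rI&=(\beta_\rS\alpha_\rS p_\rS+\beta_\rK\alpha_\rK p_\rK)Z_\rI-(h_\rI+\psi+\mu)p_\rI, &
-\dot V_\rI&=\tfrac12(\alpha_\rI^2-1)+\psi\Delta-\mu V_\rI .
\end{aligned}
\end{equation}
This is the system of \cite[Theorem 1]{ld26}, with the constraint $\alpha\ge0$ made explicit.

\begin{define}
An \emph{equilibrium} for a policy is a bounded Borel solution of \eqref{agg}--\eqref{fb}, with $p$ and $V$ absolutely continuous in $t$.
\end{define}

By the standard verification argument \cite[Section 7.2]{cd}, these solutions describe the graphon game Nash equilibria with bounded controls. Proposition~\ref{prop:exist} shows that one always exists. Differential relations are understood for almost every $t$.

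The control $\alpha=1$ earns a nonnegative payoff, and the running payoff never exceeds $\frac12(f^2-1)$. Hence
\begin{equation}\label{V}
0\le V_j(t)\le\tfrac12\int_t^T(f^2-1)\,ds .
\end{equation}
Subtracting the backward equations gives
\begin{equation}\label{gaps}
\dot\Delta=\tfrac12(\alpha_\rI^2-\alpha_\rK^2)+(\mu+\psi)\Delta,\qquad
\dot\Gamma=\tfrac12(\alpha_\rS^2-\alpha_\rK^2)+\psi\Gamma+\mu V_\rK .
\end{equation}
At $\Delta=0$ the first right-hand side equals $\frac12(1-f^2)\le0$. Backward comparison from $\Delta(T)=0$ yields $\Delta\ge0$. In particular $\alpha_\rK\le f$ and $\alpha_\rI=1+\beta_\rI Z_\rK\Delta$, and $\alpha_\rS\le1$ whenever $\Gamma\le0$.

\subsection{Principal's Problem}
For a weight $c>0$, the principal minimizes
\[
\mathcal J_0=cB+\int_0^T\av{p_\rI-p_\rK}\,dt,\qquad B=\int_0^T(\phi^2+\psi^2)\,dt .
\]
We call $B$ the \emph{budget}. If everyone were placed in $\rK$ at time zero for free, her cost would be $\mathcal J_*=-\int_0^T\av{e^{-\mu t}}dt$. From \eqref{fb},
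\[
1-p_\rR(t)=e^{-\mu t}+\int_0^t\mu e^{-\mu(t-s)}p_\rS(s)\,ds .
\]
Since $p_\rK-p_\rI=1-p_\rR-p_\rS-2p_\rI$, integration gives
\begin{equation}\label{regret-exact}
\mathcal J_0-\mathcal J_*=cB+\int_0^T\av{e^{-\mu(T-t)}p_\rS+2p_\rI}\,dt .
\end{equation}

\begin{define}
The \emph{regret} of a policy in one of its equilibria is $\mathcal J_0-\mathcal J_*$. The \emph{optimal regret} $R(c)$ is its infimum over all policies and their equilibria.
\end{define}

Each upper bound below holds in every equilibrium of the policy that we exhibit. The asymptotics of $R(c)$ are thus the same for any rule of selecting an equilibrium, including the random rule of \cite{ld26}.

The letter $C$ denotes a constant that may change from line to line. It depends only on $T$ and the data in Assumption~\ref{ass}(i)--(iii), and never on $c$, $x$, the policy or the equilibrium. The symbols $O(\cdot)$ and $\asymp$ refer to such constants. Let $U=\av{p_\rS+p_\rI}$ be the unconverted mass. By \eqref{regret-exact},
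\begin{equation}\label{regret}
cB+\frac1C\int_0^TU\,dt\ \le\ \mathcal J_0-\mathcal J_*\ \le\ cB+2\int_0^TU\,dt .
\end{equation}

\begin{remark}\label{rem:caps}
In \cite{ld26}, controls and policies are assumed bounded by constants $\bar A,\bar\phi,\bar\psi$, which do not appear in the equilibrium equations there. We drop these bounds, and this matters: with fixed caps all jump rates are bounded, so $R(c)$ does not tend to zero. The policy of Theorem~\ref{thm:cheap} and its equilibrium controls are $O(\sqrt{c^{-1}\log(1/c)})$. They remain feasible, and in equilibrium, under any caps above that level.
\end{remark}

\section{Main Theoretical Results}\label{sec:main}
\subsection{Estimates Uniform in the Policy}
The symmetry of $w$ lets us count the meetings between the two camps from either side:
\begin{equation}\label{hand}
D:=\av{\alpha_\rK p_\rK Z_\rI}=\av{\alpha_\rI p_\rI Z_\rK}=\av{h_\rI p_\rI/\beta_\rI}.
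\end{equation}
For $j\in\{\rK,\rI\}$ set $z_j=\av{g\alpha_jp_j}$. Then $w_0gz_j\le Z_j\le gz_j$ and $D\ge w_0z_\rK z_\rI$. Define also
\[
\Pi=\av{(2p_\rS+p_\rI)/\beta_\rK},\qquad\text{so that}\quad \Pi\asymp U .
\]

\begin{lemma}[Bounded number of conversions]\label{lem:balance}
If the news is persuasive, then
\begin{equation}\label{Pi}
\dot\Pi\le-\psi\Pi-\tfrac1C\av{h_\rS p_\rS+h_\rI p_\rI}.
\end{equation}
Moreover $\int_0^T\big(\av{h_\rS p_\rS+h_\rI p_\rI}+D+z_\rK z_\rI\big)dt\le C$, and $\av{gp_\rK}\ge1/C$ on $[0,T]$.
\end{lemma}

\begin{proof}
By \eqref{fb}, \eqref{hand} and $\beta_\rS\alpha_\rS Z_\rI\le h_\rS$,
\[
\dot\Pi\le-\psi\Pi-\av{h_\rS p_\rS/\beta_\rK}-\av{(\beta_\rK^{-1}-\beta_\rI^{-1})h_\rI p_\rI}.
\]
This gives \eqref{Pi}, and integrating it gives the second claim. In the same way, $\frac d{dt}\av{p_\rK/\beta_\rK}\ge-\av{\mu p_\rK/\beta_\rK}$. So $\av{p_\rK}\ge2\delta$ for a constant $\delta>0$. As $p_\rK\le1$, at least $\delta$ of this mass lies in $[\delta,1]$, and $\av{gp_\rK}\ge\delta^{\nu+1}$.
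\end{proof}

The values $V_j$ can be as large as the budget. The next lemma bounds the advantage of being in $\rK$ independently of the budget.

\begin{lemma}[Bounded value gaps]\label{lem:gaps}
If the news is persuasive, then
\[
g\Delta\le C,\qquad g\Gamma\le C,\qquad 0\le f-\alpha_\rK\le Cz_\rI,\qquad \int_0^Tfz_\rI\,dt\le C .
\]
In addition $\alpha_\rS,\alpha_\rI,z_\rK,z_\rI\le Cf$ and $h_\rS\le Cgf^2$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We first bound the average $\Phi=\av{g^2p_\rK\Delta}$. Multiply $f\le\alpha_\rK+Cgz_\rI\Delta$ by $gp_\rK$ and integrate in $x$. Lemma~\ref{lem:balance} gives
\begin{equation}\label{audible}
f\le C(z_\rK+z_\rI\Phi).
\end{equation}
We have $-\dot p_\rK\le(\beta_\rK\alpha_\rK Z_\rI+\mu)p_\rK$, and \eqref{ctrl} gives $\alpha_\rK\beta_\rK Z_\rI\Delta=\alpha_\rK(f-\alpha_\rK)$. Together with \eqref{gaps}, these show
\[
-\dot\Phi\le\av{g^2p_\rK(f\alpha_\rK-\tfrac12\alpha_\rI^2)}.
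\]
Now $\alpha_\rI\ge z_\rK g\Delta/C$, and $\av{p_\rK(g^2\Delta)^2}\ge\Phi^2$ by the Cauchy--Schwarz inequality. Using \eqref{audible},
\[
-\dot\Phi\le fz_\rK-z_\rK^2\Phi^2/C\le Cz_\rK z_\rI\Phi+z_\rK^2\,(C-\Phi^2/C).
\]
So $-\dot\Phi\le Cz_\rK z_\rI\Phi$ whenever $\Phi$ exceeds a certain constant. Since $\Phi(T)=0$ and $\int_0^Tz_\rK z_\rI\le C$, Gr\"onwall's inequality gives $\Phi\le C$. Thus
\begin{equation}\label{audible2}
f\le C(z_\rK+z_\rI),\qquad Z\ge gf/C .
\end{equation}

\textbf{Step 2.} Suppose $\alpha_\rK>\alpha_\rI$ at some $(t,x)$. Then $\beta_\rK Z_\rI\Delta<f$ and $\beta_\rI Z_\rK\Delta<f$, so \eqref{audible2} gives $g\Delta\le C_1$ for a constant $C_1$. By \eqref{gaps}, $\dot\Delta\ge0$ whenever $g\Delta>C_1$. As $\Delta(T)=0$, it follows that $g\Delta\le C_1$ everywhere.

If $\Gamma\ge\Delta$, then $\alpha_\rS\ge\beta_\rS Z(\Gamma-\Delta)\ge f(g\Gamma-C_1)/C$. So when $g\Gamma$ exceeds a suitable constant, $\alpha_\rS\ge f\ge\alpha_\rK$ and $\dot\Gamma\ge0$. The same argument gives $g\Gamma\le C$.

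\textbf{Step 3.} Inserting these bounds in \eqref{ctrl} gives
\[
f-\alpha_\rK\le Cz_\rI,\qquad \alpha_\rI\le1+Cz_\rK,\qquad \alpha_\rS\le1+C(z_\rK+z_\rI).
\]
Since $z_\rK\le f$ and $z_\rI\le1+Cz_\rK$, all the pointwise claims follow. Finally,
\[
z_\rI^2\le z_\rI+Cz_\rK z_\rI\le\tfrac12(1+z_\rI^2)+Cz_\rK z_\rI .
\]
By \eqref{audible2}, $fz_\rI\le C(1+z_\rK z_\rI)$, whose integral is bounded.
\end{proof}

We call a time $\tau\in(0,T]$ \emph{short} for a policy if $\tau(1+B)\le1$. On such time scales the natural clock is
\[
\Theta(t)=\int_0^tf^2\,ds .
\]
By \eqref{V}, $V_\rK\le C(1+B)$. For short $\tau$, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{short}
\int_0^\tau\big(f+\psi+B+\mu V_\rK\big)dt\le C,\qquad
0\le\Theta(\tau)-\int_0^\tau\phi^2dt\le3,\qquad \tau\Theta(\tau)\le C .
\end{equation}

\begin{lemma}[Conversion rates]\label{lem:rough}
Let the news be persuasive, $\tau$ short, and $0\le t_1\le t_2\le\tau$. For every $x$, the bound
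\begin{equation}\label{rough}
\int_{t_1}^{t_2}h_j\,dt\ge\frac gC\big(\Theta(t_2)-\Theta(t_1)\big)-C
\end{equation}
holds for $j=\rI$. If $\Gamma^x(t_*)\ge0$ for some $t_*\in[t_2,\tau]$, then $\Gamma^x\ge-C$ on $[0,t_*]$, and \eqref{rough} also holds for $j=\rS$.
\end{lemma}

\begin{proof}
While $\Gamma\le0$ we have $\alpha_\rS\le1$, so $\dot\Gamma\le\frac12+\mu V_\rK$. Integrate from any $t\le t_*$ with $\Gamma(t)<0$ to the next zero of $\Gamma$. By \eqref{short}, this gives $\Gamma(t)\ge-C$.

For $j\in\{\rS,\rI\}$, formula \eqref{ctrl} and the bounds $g\Delta,g\Gamma\le C$ give
\[
Ch_j\ge g\alpha_j(\alpha_j-1)\ge\tfrac12g(\alpha_j^2-1).
\]
Multiply \eqref{gaps} by $g$ and integrate over $[t_1,t_2]$. The functions $g\Delta$ and $g\Gamma$ are bounded there in the respective cases, so \eqref{short} yields $\int g\alpha_j^2\ge\int g\alpha_\rK^2-C$. It remains to use $\alpha_\rK^2\ge f^2-Cfz_\rI$ and $\int fz_\rI\le C$.
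\end{proof}

We now show that the unpaid agents match the communication level of the paid ones, up to an error whose total does not grow with the budget.

\begin{lemma}[Lock-in]\label{lem:lock}
Let the news be persuasive, $\nu=0$, and $\tau$ short. There is a function $\varepsilon(t)\ge fz_\rI$, independent of $x$, with $\int_0^\tau\varepsilon\,dt\le C$ and
\[
f\,|\alpha_j-f|\le\varepsilon\quad\text{on }[0,\tau]
\]
for $j\in\{\rK,\rI\}$ and all $x$. The same holds for $j=\rS$ at every $x$ with $\Gamma^x(\tau)\ge0$.
\end{lemma}

\begin{proof}
Let $m=Wp_\rK$. Then $1/C\le m\le1$, $|\dot m|\le\av{|\dot p_\rK|}$ and $Z_\rK=fm+O(z_\rI)$. Put
\[
r=f+fz_\rI+\psi+B+\av{|\dot p_\rK|}.
\]
By \eqref{fb}, $\av{|\dot p_\rK|}\le\av{h_\rS p_\rS+h_\rI p_\rI}+CD+\psi+C$. So Lemmas~\ref{lem:balance} and \ref{lem:gaps} and \eqref{short} give $\int_0^\tau r\le C$.

For $j=\rI$ let $y=\beta_\rI m\Delta$, and for $j=\rS$ let $y=\beta_\rS m\Gamma$. In both cases $|y|\le C$ by Lemmas~\ref{lem:gaps} and \ref{lem:rough}, and \eqref{ctrl} gives
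\begin{equation}\label{alpha-y}
\alpha_j=fy_++O(1+z_\rI).
\end{equation}
As $1+z_\rI\le Cf$, equation \eqref{gaps} becomes
\[
\dot y=\tfrac12\beta_jmf^2\big((y_+)^2-1\big)+O(r).
\]
On $|y|\le C$ we have $\operatorname{sign}(y-1)\big((y_+)^2-1\big)\ge|y-1|/C$. Hence, for a constant $k>0$,
\[
\frac d{dt}|y-1|\ge kf^2|y-1|-Cr .
\]
Integrating from $t$ to $\tau$, we get
\[
|y(t)-1|\le E(t):=Ce^{-k(\Theta(\tau)-\Theta(t))}+C\int_t^\tau e^{-k(\Theta(s)-\Theta(t))}r(s)\,ds .
\]
The function $E$ does not depend on $x$, and $\int_0^\tau f^2E\le C$ by Fubini's theorem. By \eqref{alpha-y} and $f-\alpha_\rK\le Cz_\rI$, the function $\varepsilon=C(f^2E+f+fz_\rI)$ has the required properties.
\end{proof}

\subsection{The Price of Instant Persuasion}
Define
\[
\kappa_\rS=\essinf_x\beta_\rS d,\qquad
\kappa_\rI=\inf\big\{\mathcal E(q):\ q\in L^2,\ \av{q^2/\beta_\rK}=1\big\},\qquad
\kappa=\min(\kappa_\rS,\kappa_\rI),
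\]
where
\begin{equation}\label{form}
\mathcal E(q)=\Big\langle\frac{\beta_\rI}{\beta_\rK}\,d\,q^2\Big\rangle-\av{qWq}
=\Big\langle\frac{\beta_\rI-\beta_\rK}{\beta_\rK}\,d\,q^2\Big\rangle+\frac12\iint w(x,y)\big(q(x)-q(y)\big)^2dx\,dy .
\end{equation}
Thus $\kappa_\rI$ is the bottom of the spectrum of $\beta_\rI d-\beta_\rK W$ on $L^2(dx/\beta_\rK)$. For persuasive news and $\nu=0$, we have $\kappa>0$.

\begin{theorem}[No speed limit]\label{thm:flash}
Let the news be persuasive and $\nu=0$. Take any policy, any of its equilibria and any short time $\tau$, and let $b=\int_0^\tau\phi^2dt$.
\begin{itemize}
\item[(i)] If $\phi=0$ on $[\tau,T]$, then $U(\tau)\le Ce^{-\kappa b}$.
\item[(ii)] For every $\theta>\kappa$ we have $U(\tau)\ge e^{-\theta b}/C_\theta$, where $C_\theta$ depends only on $\theta$ and the model data.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{short} we may replace $b$ by $\Theta(\tau)$. Under the hypothesis of (i), \eqref{V} gives $\Gamma^x(\tau)=0$ for all $x$.

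\textbf{Step 1.} We control the mass $Q=\av{1-p_\rK}$ outside $\rK$. Let $t^x$ be the last time in $[0,\tau]$ with $\Gamma^x\ge0$, or $0$ if there is none. On $[0,t^x]$, Lemma~\ref{lem:rough} gives
\begin{equation}\label{Sdecay}
p_\rS^x(t)\le Ce^{-\Theta(t)/C}.
\end{equation}
On $(t^x,\tau]$ we have $\alpha_\rS\le1$, so $h_\rS\le Cf$ and $p_\rS^x(t)\le Cp_\rS^x(\tau)$ by \eqref{short}. For the other two states, $f^2\av{p_\rI}\le fz_\rI+\varepsilon\le2\varepsilon$ and $p_\rR\le C\tau$. Altogether,
\begin{equation}\label{Q}
\int_0^\tau f^2Q\,dt\le C+C\,\Theta(\tau)U(\tau).
\end{equation}
In case (i) we have $t^x=\tau$ for all $x$, and the last term can be omitted.

Put $\tilde\varepsilon=\varepsilon+f^2Q$. Since $fd-fQ-Cz_\rI\le Z_\rK\le fd$, Lemma~\ref{lem:lock} gives, for all $x,y$,
\begin{equation}\label{lin}
h_\rI=\beta_\rI d\,f^2+O(\tilde\varepsilon),\qquad
\alpha_\rK^x\alpha_\rI^y=f^2+O(\varepsilon).
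\end{equation}

\textbf{Step 2.} We prove (i). Here $\int_0^\tau\tilde\varepsilon\le C$, and Lemma~\ref{lem:lock} also applies to $\alpha_\rS$. So $h_\rS\ge\beta_\rS\alpha_\rS Z_\rK\ge\beta_\rS d\,f^2-C\tilde\varepsilon$, and $\av{p_\rS(\tau)}\le Ce^{-\kappa_\rS\Theta(\tau)}$.

By \eqref{fb}, \eqref{Sdecay} and \eqref{lin},
\[
\dot p_\rI\le f^2(\beta_\rK Wp_\rI-\beta_\rI d\,p_\rI)+C\hat\varepsilon\,(Wp_\rI+p_\rI),\qquad
\hat\varepsilon=\tilde\varepsilon+f^2e^{-\Theta/C},
\]
and $\int_0^\tau\hat\varepsilon\le C$. Hence $N=\av{p_\rI^2/\beta_\rK}$ satisfies
\[
\dot N\le-2f^2\mathcal E(p_\rI)+C\hat\varepsilon N\le(-2\kappa_\rI f^2+C\hat\varepsilon)N .
\]
It follows that $\av{p_\rI(\tau)}\le C\sqrt{N(\tau)}\le Ce^{-\kappa_\rI\Theta(\tau)}$.

\textbf{Step 3.} We prove (ii) when $\theta>\kappa_\rS$. Almost everywhere,
\[
\alpha_\rS^2\le f^2+2\frac d{dt}\Gamma_+ .
\]
Indeed, this follows from \eqref{gaps} where $\Gamma>0$, and from $\alpha_\rS\le1$ elsewhere. As $\Gamma_+\le C$, we obtain
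\[
\int_0^\tau\alpha_\rS f\,dt\le\tfrac12\int_0^\tau(\alpha_\rS^2+f^2)\,dt\le\Theta(\tau)+C .
\]
Also $h_\rS\le\beta_\rS d\,\alpha_\rS f+Cfz_\rI$. Therefore $p_\rS(\tau)\ge e^{-\beta_\rS d\,\Theta(\tau)}/C$. Integrating over the set $\{\beta_\rS d<\theta\}$, which has positive measure, gives the claim.

\textbf{Step 4.} We prove (ii) when $\theta>\kappa_\rI$. If $\Theta(\tau)U(\tau)>1$, then $U(\tau)\ge\theta e^{-\theta\Theta(\tau)}$ and we are done. Otherwise \eqref{Q} gives $\int_0^\tau\tilde\varepsilon\le C$.

The form $\mathcal E$ is continuous on $L^2$, and $\mathcal E(|q|)\le\mathcal E(q)$. So we can fix a bounded $q\ge0$ with $\av{q^2/\beta_\rK}=1$ and $\mathcal E(q)<\theta$. Let $Y=\av{(q^2/\beta_\rK)\log p_\rI}$. This is finite, because the equilibrium has bounded rates and $p_\rI(0)\ge1/C$. By \eqref{fb} and \eqref{lin},
\[
\dot Y\ge(f^2-C\varepsilon)_+\iint w(x,y)\,q(x)^2p_\rK^x\,\frac{p_\rI^y}{p_\rI^x}\,dx\,dy
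-f^2\Big\langle\frac{\beta_\rI}{\beta_\rK}\,d\,q^2\Big\rangle-C(\tilde\varepsilon+1+\psi).
\]
We symmetrize in $x,y$ and use the arithmetic-geometric mean inequality, as in the variational theory of principal eigenvalues \cite{dv}. The double integral is at least
\[
M:=\iint w(x,y)q(x)q(y)\sqrt{p_\rK^xp_\rK^y}\,dx\,dy .
\]
We have $0\le M\le\|q\|_\infty^2$. Since $\sqrt{st}\ge s+t-1$ on $[0,1]^2$, also $M\ge\av{qWq}-2\|q\|_\infty^2Q$. Consequently
\[
\dot Y\ge-\theta f^2-C_\theta(\tilde\varepsilon+1+\psi),
\]
and $Y(\tau)\ge-\theta\Theta(\tau)-C_\theta$. Jensen's inequality gives $Y(\tau)\le\log(C_\theta U(\tau))$, which finishes the proof.
\end{proof}

The \emph{flash} of size $b$ and duration $\tau$ is the Lipschitz reward
\[
\phi(t)=\sqrt{3b/\tau}\,(1-t/\tau)_+,\qquad\text{for which}\quad\int_0^T\phi^2dt=b .
\]
By Theorem~\ref{thm:flash}, a flash of size $\kappa^{-1}\log(C/\delta)$, with no advertising, brings $U$ down to $\delta$ before any prescribed deadline. The transfers that the agents actually receive are at most $\int\phi(1+\phi)\le b+1$, so they too stay bounded as the deadline shrinks.

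\subsection{Cheap Regulation}
We next solve the principal's problem to first order.

\begin{theorem}[Optimal regret]\label{thm:cheap}
Let the news be persuasive and $\nu=0$, and put $L=\log(1/c)$. As $c\to0$,
\[
R(c)=(1+o(1))\,\frac{cL}{\kappa}.
\]
The flash of size $L/\kappa$ and duration $c$, with $\psi=0$, has regret at most $cL/\kappa+Cc$ in every equilibrium. Conversely, every family of policies and equilibria with regret $(1+o(1))R(c)$ spends almost its whole budget on early rewards:
\[
\int_0^{1/L^2}\phi^2\,dt=(1-o(1))B .
\]
\end{theorem}

\begin{proof}
For small $c$, the time $\tau=c$ is short for the flash, so $U(c)\le Cc$ by Theorem~\ref{thm:flash}(i). The function $\Pi\asymp U$ is nonincreasing by \eqref{Pi}. Hence $\int_0^TU\le Cc$, and \eqref{regret} gives the upper bound.

Now take any policy and equilibrium with regret at most $2cL/\kappa$. By \eqref{regret}, $B\le2L/\kappa$ and $\int_0^TU\le CcL$. So $\tau=L^{-2}$ is short for small $c$. The monotonicity of $\Pi$ gives
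\[
U(\tau)\le\frac C\tau\int_0^\tau U\,dt\le CcL^3 .
\]
By Theorem~\ref{thm:flash}(ii), $\theta\int_0^\tau\phi^2\ge L-3\log L-C_\theta$ for every $\theta>\kappa$. Thus $\int_0^\tau\phi^2\ge(1-o(1))L/\kappa$, uniformly over the policies considered. The remaining claims follow from $c\int_0^\tau\phi^2\le cB\le\mathcal J_0-\mathcal J_*$.
\end{proof}

The last assertion applies in particular to Stackelberg equilibria whenever they exist. The next theorem shows what is lost without persuasiveness, rewards or time dependence.

\begin{theorem}[Square-root barrier]\label{thm:sqrt}
Let $\nu\ge0$ and let $c$ be small.
\begin{itemize}
\item[(i)] If $\beta_\rI\le\beta_\rK$ everywhere, then $R(c)\asymp\sqrt c$.
\item[(ii)] For any rates, the infimum of the regret over policies with $\phi\equiv0$ is $\asymp\sqrt c$.
\item[(iii)] If the news is persuasive, every time-independent policy has regret at least $\sqrt c/C$.
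\end{itemize}
Every policy in case (i) or (ii) obeys the speed limit $U(t)\ge e^{-\sqrt{Bt}}/C$ on $[0,T]$.
\end{theorem}

\begin{proof}
In case (i), \eqref{fb} and \eqref{hand} give $\frac d{dt}\av{p_\rI/\beta_\rK}\ge-(C+\psi)\av{p_\rI/\beta_\rK}$. In case (ii), $V\equiv0$ by \eqref{V}, so all controls equal $1$ and $\dot p_\rS\ge-(C+\psi)p_\rS$. Since $\int_0^t\psi\le\sqrt{Bt}$, the speed limit follows. In case (iii), Lemma~\ref{lem:gaps} gives $h_\rS+\psi\le C(1+B)$.

Put $n=1+B$. In all three cases $U\ge1/C$ on $[0,\min(T,1/n)]$. By \eqref{regret}, the regret is at least $cn+1/(Cn)-c\ge\sqrt c/C$.

For the upper bounds take $\phi\equiv0$ and $\psi(t)=2/(t+\rho)$ with $\rho=\sqrt c$. Then $B\le4/\rho$. All controls equal $1$, so $\dot U\le(C-\psi)U$ and $U(t)\le C\rho^2/(t+\rho)^2$. The regret is at most $4c/\rho+C\rho$.
\end{proof}

\begin{remark}
For rates that do not depend on $x$ and $\nu=0$, Theorems~\ref{thm:cheap} and \ref{thm:sqrt}(i) cover all cases, and the order of $R(c)$ changes exactly at $\beta_\rI=\beta_\rK$. Foresight is also essential. Agents who minimized only their running cost would use $\alpha_\rK=f$ and $\alpha_\rS=\alpha_\rI=1$. Then $h_\rS\le Cf$, and the proof above would give the lower bound $\sqrt c/C$ for every policy.
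\end{remark}

\section{Power-Law Graphons}\label{sec:power}
When $\nu>0$, some agents have arbitrarily small degree. A flash converts the well-connected agents, and the others are best reached by advertising.

\begin{theorem}[Both instruments are needed]\label{thm:power}
Let the news be persuasive and $\nu>0$. As $c\to0$,
\[
R(c)\asymp c^{\frac{\nu+1}{2\nu+1}}.
\]
The infimum of the regret is $\asymp c^{1/(\nu+1)}$ over policies with $\psi\equiv0$, and $\asymp c^{1/2}$ over policies with $\phi\equiv0$. Both orders are strictly larger than that of $R(c)$.
\end{theorem}

\begin{proof}
The claim for $\phi\equiv0$ is Theorem~\ref{thm:sqrt}(ii). The last sentence follows from $2\nu+1<\min\{(\nu+1)^2,\,2\nu+2\}$.

\textbf{Step 1.} For the lower bounds, put $n=1+B$, so that $\Theta(T)\le Cn$. For $x\le n^{-1/\nu}$, Lemma~\ref{lem:gaps} gives $\int_0^Th_\rS\le Cg\,\Theta(T)\le C$. Hence
\[
U(t)\ge\frac1C\,n^{-1/\nu}\exp\Big(-\int_0^t\psi\,ds\Big).
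\]
The exponential is at least $e^{-1}$ for $t\le\min(T,1/n)$. So the regret is at least $cn+n^{-1-1/\nu}/C-c$. If $\psi\equiv0$, it is at least $cn+n^{-1/\nu}/C-c$. Minimizing over $n$ gives both lower bounds.

\textbf{Step 2.} We show that if $\tau$ is short and $\phi=0$ on $[\tau,T]$, then
\begin{equation}\label{poly}
U(\tau)\le C\,\Theta(\tau)^{-1/\nu}.
\end{equation}
Here $\Gamma(\tau)=0$, so \eqref{rough} holds for both states. Let $t_1\le t_2\le\tau$ and suppose $\Pi(t_1)\ge s>0$. Then $U(t_1)\ge2\delta$ with $\delta=s/C$, and at least $\delta$ of this mass lies in $[\delta,1]$.

Suppose also that $\Theta(t_2)-\Theta(t_1)\ge C_2s^{-\nu}$, with $C_2$ a large enough constant. By \eqref{rough}, $\int_{t_1}^{t_2}h_j\ge1$ for all $x\ge\delta$ and $j\in\{\rS,\rI\}$. From $\dot p_j\ge-(h_j+\psi+\mu)p_j$ and \eqref{short}, for these $x$,
\[
\int_{t_1}^{t_2}h_jp_j\,dt\ge\frac{p_j(t_1)}C\int_{t_1}^{t_2}h_j(t)\,e^{-\int_{t_1}^th_j}\,dt\ge\frac{p_j(t_1)}C .
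\]
Then \eqref{Pi} gives $\Pi(t_2)\le\Pi(t_1)-s/C$. So the clock $\Theta$ advances by at most $Cs^{-\nu}$ while the nonincreasing function $\Pi$ stays in $[s,2s]$. Summing over $s=2^i\Pi(\tau)$, $i\ge0$, we get $\Theta(\tau)\le C\Pi(\tau)^{-\nu}$. This is \eqref{poly}.

\textbf{Step 3.} Let $b=c^{-\nu/(2\nu+1)}$. Use the flash of size $b$ and duration $c$, together with $\psi(t)=2/(t+1/b)$. Then $B\le5b$ and $cb\to0$, so the time $c$ is short. By \eqref{poly} and \eqref{Pi},
\[
U(t)\le Cb^{-1/\nu}\Big(\frac{c+1/b}{t+1/b}\Big)^2\qquad\text{for }t\ge c .
\]
The regret is at most $5cb+2c+Cb^{-1-1/\nu}\le Cc^{(\nu+1)/(2\nu+1)}$.

For $\psi\equiv0$, use instead the flash of size $b=c^{-\nu/(\nu+1)}$ and duration $c$. Its regret is at most $cb+2c+Cb^{-1/\nu}\le Cc^{1/(\nu+1)}$.
\end{proof}

For persuasive news on $w(x,y)=xy$, either instrument alone gives the order $c^{1/2}$, and the two together give $c^{2/3}$.

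\section{Examples}\label{sec:example}
\textbf{Network structure.} Let the news be persuasive and $\nu=0$. By \eqref{form}, $\kappa$ is nondecreasing in $w$. If the rates do not depend on $x$, then testing with a constant $q$ gives
\[
\kappa\le\min(\beta_\rS,\ \beta_\rI-\beta_\rK)\,\av d .
\]
Equality holds if and only if $d$ is constant almost everywhere. Sufficiency follows from \eqref{form}. Conversely, equality forces either $\essinf d=\av d$, or that a constant minimizes $\mathcal E$. In the second case the Euler--Lagrange equation reads $(\beta_\rI-\beta_\rK)d=\kappa_\rI$. Thus, at a given edge density, regular networks are the cheapest to persuade to first order.

\textbf{Age groups.} The calibrated example of \cite{ld26} has four groups, with
\[
w=\begin{pmatrix}1&.9&.8&.7\\ .9&.9&.8&.8\\ .8&.8&.9&.8\\ .7&.8&.8&.8\end{pmatrix},\qquad
\begin{aligned}
\beta_\rS&=(.4,\ .3,\ .3,\ .3),\\
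\beta_\rK&=(.5,\ .42,\ .32,\ .2),\\
\beta_\rI&=(.75,\ .62,\ .48,\ .3).
\end{aligned}
\]
We take the groups to be of equal size. Then $d=(.85,.85,.825,.775)$ and $\kappa_\rS=.2325$.

For a positive step function $q$, the number $\kappa_\rI$ lies between the extreme values of $\beta_\rI d-\beta_\rK(Wq)/q$. The upper bound comes from testing with $q$, and the lower bound from $\av{uWu}\le\av{u^2(Wq)/q}$ for $u\in L^2$. For $q=(200,217,239,347)$, the four values round to $.1191$, $.1186$, $.1194$ and $.1198$. Hence $.118<\kappa<.120$. Without caps, $R(c)/(c\log(1/c))$ therefore tends to a limit between $8.3$ and $8.5$, while every time-independent policy has regret at least $\sqrt c/C$.

\section{Conclusion and Future Work}\label{sec:conclusion}
Under Assumption~\ref{ass}, the two instruments of the rumor graphon game behave very differently at short time scales. Advertising obeys the usual tradeoff between speed and cost. A reward for persuasive news does not, because it moves the listeners as well as the speakers. This gives the principal's optimal regret for cheap regulation, with its constant on graphons bounded away from zero and up to constant factors on power-law graphons. We have not treated agents who return from the uninterested state, news that is persuasive in only part of the network, or a rival principal who can answer with a flash of her own. We also leave open whether the infimum $R(c)$ is attained.

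\section*{Appendix}
\subsection*{Admissibility of Policies}
The existence theorem of \cite{ld26} has a smallness condition that excludes large rewards, so we need to check that our policies induce equilibria. We keep the two-level fixed point scheme of \cite{acdl-graphon,ld26} and replace its contraction step by a monotonicity argument.

\begin{proposition}\label{prop:exist}
Under Assumption~\ref{ass}, every policy has an equilibrium.
\end{proposition}

\begin{proof}
In this proof constants may depend on the policy. Let $v=\frac12\int_0^Tf^2dt$ and $F=\max f$. Let $\mathcal B\subset L^1([0,1])^2$ consist of the pairs $\zeta$ with
\[
0\le\zeta_\rK\le F,\qquad 0\le\zeta_\rI\le1+vF\sup\beta_\rI .
\]

\textbf{Step 1.} Fix data $X=(f,\Delta,p_\rK,p_\rI)$ at a single time, with $1\le f\le F$, $0\le\Delta\le v$ and $0\le p_j\le1$. The map
\[
\mathcal T_X\zeta=\Big(W\big[p_\rK(f-\beta_\rK\Delta\zeta_\rI)_+\big],\ W\big[p_\rI(1+\beta_\rI\Delta\zeta_\rK)\big]\Big)
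\]
is continuous on $\mathcal B$. Since $W$ is compact on $L^2$, its image lies in a compact subset of $\mathcal B$ that does not depend on $X$. By Schauder's theorem it has a fixed point $\zeta$.

Take any $\zeta'\in\mathcal B$ and let $r=\zeta'-\mathcal T_X\zeta'$. Let $a_\rK,a_\rI$ be the controls \eqref{ctrl} computed from $\zeta$, minus those computed from $\zeta'$. Then
\[
\zeta_j-\zeta_j'=W(p_ja_j)-r_j,\qquad j\in\{\rK,\rI\}.
\]
The positive part is nondecreasing and $1$-Lipschitz, and $0\le\Delta\le v$. So, with one common constant $C$,
\[
a_\rK^2\le-Ca_\rK(\zeta_\rI-\zeta_\rI'),\qquad a_\rI^2\le Ca_\rI(\zeta_\rK-\zeta_\rK').
\]
Multiply by $p_\rK$ and $p_\rI$ respectively, integrate and add. The terms containing $W$ cancel by symmetry, leaving
\[
\av{p_\rK a_\rK^2+p_\rI a_\rI^2}\le C\av{p_\rK a_\rK r_\rI-p_\rI a_\rI r_\rK}.
\]
The Cauchy--Schwarz inequality gives $\av{p_j|a_j|}\le C\|r\|_\infty$, and hence $\|\zeta-\zeta'\|_\infty\le C\|r\|_\infty$. So the fixed point $\zeta(X)$ is unique. Taking $\zeta'=\zeta(X')$ shows
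\begin{equation}\label{lip}
\|\zeta(X)-\zeta(X')\|_\infty\le C\|X-X'\|_{L^1}.
\end{equation}

\textbf{Step 2.} Given aggregates $(Z_\rK,Z_\rI)\in C([0,T];\mathcal B)$, solve for each $x$ the backward and then the forward equations in \eqref{fb}, with controls \eqref{ctrl}. The proofs of \eqref{V} and of $\Delta\ge0$ apply to any bounded nonnegative aggregates. So the solutions are global, and $0\le\Delta\le v$. They are Lipschitz in $t$, uniformly in $x$ and in the aggregates. By Gr\"onwall's inequality they depend continuously on the aggregates in $C([0,T];L^1)$.

Let $X(t)$ be the resulting data, and map the aggregates to $t\mapsto\zeta(X(t))$. By \eqref{lip}, this is a continuous self-map of $C([0,T];\mathcal B)$. Its image is equicontinuous and takes values in a compact set. The theorems of Arzel\`a--Ascoli and Schauder give a fixed point. It satisfies \eqref{agg}--\eqref{fb} up to null sets of agents, on which we define the aggregates by \eqref{agg} and solve \eqref{fb} again.
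\end{proof}

\end{document}
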